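# Commonality Problems with Large Fixed Loads: An Optimal Relaxation Under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

In pair programming, each software module is built by a team of two, and related modules are cheaper to integrate when their teams overlap. Dawande, Kumar, Mookerjee, and Sriskandarajah (2008) asked how to choose the teams when no developer may work on more than $T$ modules. We study a general class of such problems. Teams have any fixed size, and developers are interchangeable and unlimited in number. The objective is a weighted sum of payoffs, each depending arbitrarily on how a bounded number of teams overlap. The class includes size-bounded graph partitioning, hypergraph partitioning of bounded rank, and overlapping clustering.

Assuming the Unique Games Conjecture, we show that one semidefinite relaxation is optimal for every objective in this class. For each fixed $T$, it estimates the optimal value in polynomial time, within its worst integrality gap over all loads. Any fixed improvement is NP-hard for all sufficiently large fixed $T$. This general result concerns the optimal value and does not construct an assignment. For minimizing integration effort when up to $r$ modules interact, we determine the threshold explicitly. It equals $r$, and it is attained by a constructive algorithm that never splits a team.

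*Key words:* analysis of algorithms; computational complexity; semidefinite programming; graph partitioning; pair programming

## 1. Introduction—Staffing Related Modules

Two modules that exchange data must be integrated and tested together. This work is lighter when some developer has helped to write both. A manager would therefore like related modules to share developers, but a deadline limits the number of modules that one person can take on.

Dawande et al. (2008) formalized this trade-off. The *commonality* of two related modules is the number of developers they share. The total commonality is to be maximized subject to a load bound $T$. They considered one variant in which pairs stay together, and another in which pairs may be split. They solved both on trees and for $T=2$. For $T=3$, they proved NP-hardness and gave approximation ratios of $2/3$ and $1/2$, respectively. They also proposed studying interactions among larger sets of modules.

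### 1.1. The Notion of a Local Objective

Commonality is one of many ways to score a staffing plan. A manager may instead count the people involved in a group of related modules, reward an unchanged pair, or want a module and its tests written by different people. Each score depends only on how a few teams overlap. We call such objectives *local*, and ask how well they can be optimized under a load bound.

Earlier work treats these objectives one at a time. For cutting the fewest edges so that all components have at most $T$ nodes, Lee (2017) gives an $O(\log T)$-approximation. Gupta et al. (2019) give a 2-approximation for fixed $T$ and prove APX-hardness. Levinger et al. (2023) study the maximization version as a coalition formation problem.

General optimality theorems are known in other settings. Under the Unique Games Conjecture (UGC) of Khot (2002), Raghavendra (2008) shows that a semidefinite program is optimal for every constraint satisfaction problem over a fixed domain. Manokaran et al. (2008) prove a related result for metric labeling. Ghoshal and Lee (2023) treat Boolean problems with a global cardinality constraint under the Small-Set Expansion Hypothesis.

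We follow Raghavendra's plan of turning an integrality gap into a hardness reduction. The load bound creates two obstacles. First, the usual reductions have intended solutions whose classes are of linear size, whereas ours must have constant size. Second, the invariance principle of Mossel et al. (2010) fails over large alphabets. For example, the rule "choose the smallest of many random names" (Broder 1997) has low influences, but its behavior is governed by rare events and is not Gaussian.

### 1.2. Summary of Results

Throughout, instances are weighted, the load $T$ is a constant, and the supply of developers is unlimited.

(1) For every local objective and every fixed team size:

- (a) A semidefinite relaxation estimates the optimal value within its integrality gap.
- (b) Under the UGC, improving on its worst gap over all loads is NP-hard for all sufficiently large $T$ (Theorem 1). This holds at every level of the optimal value, so it covers both maximization and minimization ratios. The payoffs need not be monotone.

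(2) The proof has two parts:

- (a) A reduction whose intended solutions give each developer a constant number of modules (Theorem 2).
- (b) An invariance principle that is uniform in the size of the alphabet (Theorem 3).

(3) For minimizing integration effort with interactions among at most $r$ modules, the ratio $r$ is achievable for every fixed $T$. Under the UGC, every smaller ratio is NP-hard for large $T$, even if teams may be split (Theorems 4 and 5).

Section 2 defines the problem and the relaxation. Sections 3 and 4 prove the general theorem. Section 5 treats integration effort, and §6 lists open questions.

## 2. Problem Description

Fix a team size $k$. A *team* is a set of $k$ developers. A *payoff function* maps a tuple of at most $r$ teams to a rational number in $[0,1]$, and is unchanged when developers are renamed. Fix a finite family $\Phi$ of payoff functions.

**Local Assignment Problem.**

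*Instance.* A set $V$ of modules and a list of *terms* with nonnegative weights summing to one. Each term applies a function in $\Phi$ to a tuple of distinct modules.

*Solution.* A team for each module, with no developer on more than $T$ modules.

*Objective Function.* Maximize the weighted sum of the payoffs. The optimum for an instance $I$ is $\mathrm{OPT}_T(I)$.

For the payoff $|A_1\cap A_2|/k$, the case $k=2$ is weighted maximum commonality with pair splitting. The case $k=1$ is the variant without splitting, because a permanent pair acts as one developer.

### 2.1. The Relaxation

Give each module $k$ *seats*. For $X\subseteq V$, let $\mathcal A_X$ be the set of partitions of $X\times[k]$ into blocks of size at most $T$, with no block containing two seats of one module. These are the assignments on $X$, with blocks as developers.

Let $L=\max\{4kT^2,r\}$. The relaxation is a Lasserre (2001) program. It has a probability distribution $\mu_X$ on $\mathcal A_X$ for each $X$ with $|X|\le 2L$, subject to two conditions.

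1. If $X'\subseteq X$, then restricting $\mu_X$ to $X'$ gives $\mu_{X'}$.
2. For all real functions $h_X$ on $\mathcal A_X$, indexed by the sets with $|X|\le L$,
$$\sum_{X,X'}\mathbb E_{\mu_{X\cup X'}}[h_Xh_{X'}]\ge0 .$$

Each term is evaluated under the distribution for its modules. Let $\mathrm{SDP}_T(I)\ge \mathrm{OPT}_T(I)$ be the maximum value. For fixed $T$, it can be computed in time polynomial in the input length and the number of bits of accuracy. Define
$$\mathrm{Gap}(c)=\inf\{\mathrm{OPT}_T(I):\ T\ge1,\ \mathrm{SDP}_T(I)\ge c\}$$
for those $c$ for which this set is nonempty.

We use the UGC in the following equivalent form (Khot et al. 2007). A *game* is a bipartite system of equations $z_u+z_w=a$ over a group $\Gamma=\mathbb F_2^t$. Its value is the largest fraction of equations that can be satisfied.

*For every $\eta>0$ there is a $t$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

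A proof of this statement has been announced (OpenAI 2026). We keep it as a hypothesis.

**Theorem 1.** *Fix $k$, $\Phi$, $c$, and $\varepsilon>0$.*

*(a) For every fixed $T$, one can distinguish $\mathrm{OPT}_T\ge c+\varepsilon$ from $\mathrm{OPT}_T<\mathrm{Gap}(c)$ in polynomial time.*

*(b) Under the UGC, for every sufficiently large fixed $T$, it is NP-hard to distinguish $\mathrm{OPT}_T\ge c-\varepsilon$ from $\mathrm{OPT}_T\le\mathrm{Gap}(c)+\varepsilon$.*

Part (a) holds because the two cases have $\mathrm{SDP}_T\ge c+\varepsilon$ and $\mathrm{SDP}_T<c$. Part (b) is proved in §4.4.

**Corollary 1.** *Let $\kappa^*$ be the infimum of $\mathrm{OPT}_T(I)/\mathrm{SDP}_T(I)$ over all $T$ and $I$. Computing a number in $[\kappa\,\mathrm{OPT}_T,\mathrm{OPT}_T]$ takes polynomial time for every fixed $T$ if $\kappa<\kappa^*$. Under the UGC, it is NP-hard for all large fixed $T$ if $\kappa>\kappa^*$. The analogous statement holds for minimizing one minus the payoff, with threshold $\sup(1-\mathrm{OPT}_T)/(1-\mathrm{SDP}_T)$.*

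For the algorithm, rescale the value of the relaxation. For hardness, apply Theorem 1(b) with $c$ equal to the relaxed value of a nearly worst instance.

### 2.2. Analytic Notation

On a finite product probability space, $E_s$ averages over coordinate $s$. Write $D_s=1-E_s$ and $D_S=\prod_{s\in S}D_s$. The orthogonal (Efron–Stein) components of $f$ are $f^{=S}=D_S\prod_{s\notin S}E_sf$. Their sum over $|S|=d$ is $f^{=d}$, the part of degree $d$.

Put $U_zf=\sum_d z^df^{=d}$. For $0\le\rho\le1$, the operator $U_\rho$ resamples each coordinate independently with probability $1-\rho$. Because $d\rho^{2d}\le1/(1-\rho)$,
$$\sum_s\|D_sU_\rho f\|_2^2\le \|f\|_2^2/(1-\rho).\tag{1}$$

We use two forms of Hölder's inequality for nonnegative functions $f_i$. If the underlying variables are independent and each is read by at most $t$ of the functions, then (Finner 1992)
$$\mathbb E\prod_i f_i\le\prod_i\|f_i\|_t.\tag{2}$$
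If each summation index is read by at least $t$ of the functions, then (Friedgut 2004)
$$\sum\prod_i f_i^{1/t}\le\prod_i\Big(\sum f_i\Big)^{1/t}.\tag{3}$$
Each sum on the right of (3) runs over the indices that $f_i$ reads.

## 3. From Tests to Instances with Bounded Load

### 3.1. Tests and Strategies

A *test* has a finite set $V$ of *types* and a distribution over finitely many terms. A term $e$ has a payoff function and one *query*, of a specified type, for each argument. It also has a distribution $\mu_e$ over assignments for its queries. The *completeness* of the test is the expected payoff under these distributions.

Fix $0<\rho<1$, an integer $q$, and a finite set $\Omega$ of *names*. An *input* is an array $x\in(\Omega^k)^q$ with $q$ rows of $k$ names. Its coordinates are its rows. The test generates an input for each query as follows.

1. Draw a term $e$.
2. Independently for each row, draw an assignment from $\mu_e$ and give each block an independent uniform name. Each query receives the names on its $k$ seats.
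3. Independently for each query and row, resample the row with probability $1-\rho$.

Each input, taken alone, is uniform.

Let $Y$ be the set of $k$-subsets of a set of $H$ *colors*. A *strategy* gives, for each type $v$ and input $x$, a probability vector $F_v(x)=(F_{v,y}(x))_{y\in Y}$. Each query draws a team independently from its vector. The *value* of the strategy is the expected payoff.

A strategy is *$(\varepsilon,\delta)$-diffuse* if two conditions hold:

- For each type and a uniform input, each color is in the team with probability at most $\varepsilon$.
- $\|D_sU_\rho F_{v,y}\|_2^2\le\delta$ for all $s,v,y$.

**Theorem 2.** *Fix a test with completeness $c$, and fix $\rho,\varepsilon\in(0,1)$. There is an $H$ with the following property. Suppose that, for some $\delta\in(0,1)$, every $(\varepsilon,\delta)$-diffuse strategy with $H$ colors has value at most $c'$, whatever $q$ and $\Omega$ are. Then, under the UGC, for all large $T$ it is NP-hard to distinguish*
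$$\mathrm{OPT}_T\ge c-r(1-\rho)-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}_T\le c'+\varepsilon .$$
*If a term of the test repeats a type, we allow terms of the resulting instance to repeat a module.*

### 3.2. The Construction

We begin with a standard degree reduction; compare Moshkovitz and Raz (2010).

**Lemma 1.** *In the UGC, one may assume that the equations form a union of $\Delta$ perfect matchings, where $\Delta$ depends only on $\eta$.*

*Proof.* On the set of equations containing a variable $u$, place a $d$-regular multigraph with normalized second singular value at most $\lambda$. Such graphs can be constructed in every size with $d=d(\lambda)$. Create a variable $(u,i)$ for each node $i$ of this graph. For each equation $e$ on $u,w$, repeat it on $(u,i),(w,i')$ for all neighbors $i$ and $i'$ of $e$ in the two graphs.

The value does not decrease. The new game is bipartite and $d^2$-regular, so it splits into perfect matchings.

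Given a labeling of the new game, let $p_{e,u}$ be the label distribution on the neighbors of $e$ at $u$. Let $p_u$ be its average over $e$. The mean of $\|p_{e,u}-p_u\|_2^2$ is at most $\lambda^2$. The new value is a mean of shifted inner products of $p_{e,u}$ and $p_{e,w}$. It therefore exceeds the expected value of the labeling $z_u\sim p_u$ by at most $2\lambda$. □

Choose $H$ so that $(rk)^2/H$ and $10|V|k^2/(H\varepsilon^2)$ are at most $\varepsilon/4$. Given $\delta$, set
$$\zeta=\frac{\varepsilon}{4|V||Y|},\qquad \tau=1-\frac{\delta(1-\rho)}4,\qquad \eta<\min\Big\{\frac{\varepsilon}{4r},\frac{(1-\tau)\zeta^2\delta^2}{16}\Big\}.$$
Take a game from Lemma 1, with variable set $W$ and group $\Gamma$. Index the rows by $\Gamma$, so that $q=|\Gamma|$. Choose a large constant $m$, and then a large constant $M$.

*Names.* A name is a pair $\omega=(\xi,u)\in\Omega=[\Delta]^m\times[M]$.

*Links.* A link $\beta=(j,i)\in[m]\times[\Delta]$ acts on $b\in W^m$ by replacing $b_j$ with its partner in matching $i$. Call the result $\beta b$. Let $a(b,\beta)$ be the right-hand side of the equation used. The link is *open* for an input $x$ if every name in $x$ has $\xi_j=i$.

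*Modules.* The modules are the triples $(v,b,x)$ with $v\in V$, $b\in W^m$, and $x$ an input. A *move* from $(v,b,x)$ chooses a uniform open link $\beta$ and goes to $(v,\beta b,x')$, where $x'_{s+a(b,\beta)}=x_s$. If no link is open, the move stays put.

*Terms.* Choose $b$ uniformly and run the test. For each query, of type $v$ and input $x$, make an independent move from $(v,b,x)$. Apply the payoff function to the modules reached. The weight of a term is its probability.

The instance has polynomial size. The probabilities in the test are constants, and we round them to rationals at a cost of at most $\varepsilon/4$ in every value. Put
$$T(M)=|V|\,2^m k\,|\Omega|^{kq-1}.$$
For a given large $T$, take the largest $M$ with $T(M)\le T$. Then $T\le2^{kq}T(M)$.

### 3.3. Games of Large Value

Suppose that $z$ satisfies a $1-\eta$ fraction of the equations. Put $s(b)=\sum_jz_{b_j}$. For a name $\omega=(\xi,u)$, the $m$ links $(j,\xi_j)$ are commuting involutions. Let $[b]_\omega$ be the orbit of $b$ under them. It has $2^m$ points.

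Assign to $(v,b,x)$ the developers $(\omega,[b]_\omega)$, where $\omega$ runs over the names in row $s(b)$ of $x$. If these names are not distinct, use $k$ private developers instead. Every developer has at most $T(M)$ modules.

A move along a satisfied equation preserves the selected row of names. Because the link is open, it also preserves their orbits. By symmetry, the link used in a move is uniform and independent of $b$. Its equation therefore fails with probability at most $\eta$.

Hence the teams of a term reproduce the assignment drawn for row $s(b)$, except with probability $r(1-\rho)+r\eta+(rk)^2/|\Omega|$. For large $M$, this proves the first bound of Theorem 2.

### 3.4. Games of Small Value

A given link is rarely open. However, no fixed statistic can detect the conditioning for more than a few links. This plays the role of the covering argument of Khot and Safra (2013). Let $\mathbb E_\beta$ denote expectation when all names are independent and uniform subject to $\xi_j=i$.

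**Lemma 2.** *If $\Psi$ is a function of $n$ independent uniform names, then*
$$\operatorname{avg}_\beta\,(\mathbb E_\beta\Psi-\mathbb E\Psi)^2\le \Delta^n\operatorname{Var}(\Psi)/m.$$

*Proof.* Fix $i$. The $m$ conditioning events are independent, and each has probability $p=\Delta^{-n}$. By Bessel's inequality, their squared covariances with $\Psi$ sum to at most $p\operatorname{Var}(\Psi)$. Each covariance equals $p(\mathbb E_\beta\Psi-\mathbb E\Psi)$. □

Now suppose that the game has value at most $\eta$, and fix an assignment of load $T$. Color its developers independently and uniformly with $H$ colors. Replace any team whose colors collide by a fixed member of $Y$. In expectation, this changes the value by at most $(rk)^2/H\le\varepsilon/4$.

For each $b$, the colored team reached by a move from $(v,b,x)$ defines a strategy. The average value of these strategies is the value of the colored assignment. It suffices to show that the strategy fails to be diffuse with probability at most $\varepsilon/2$, over the coloring and $b$.

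*Colors are rare.* Fix $v$ and $b$. Each module can be reached from at most $m\Delta+1$ inputs. A given developer therefore appears with probability at most
$$(m\Delta+1)T/|\Omega|^{kq}=O(1/M),$$
which is at most $1/H$ for large $M$.

For each color, add these probabilities over the developers of that color. The sum of the squares of these totals has expectation at most $2k^2/H$. The expected probability of a collision is at most $k^2/H$. By Markov's inequality, the first condition of diffuseness fails for some type with probability at most $10|V|k^2/(H\varepsilon^2)\le\varepsilon/4$.

*Influences are small.* Fix the coloring, $v$, and $y$. Let $f_b(x)$ indicate that $(v,b,x)$ has colored team $y$. Put $f_{b,\beta}(x)=f_{\beta b}(x')$, with $x'$ as in a move. Let $F_b(x)$ be the probability of reaching team $y$ by a move.

Below, $o(1)$ refers to $m\to\infty$. It is uniform in $M$, the game, and the assignment. The number of open links is binomial with mean $m\Delta^{1-kq}$, so its ratio to that mean tends to one in $L^1$. Hence, for $|\psi|\le1$,
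$$\mathbb E[F_b\psi]=\operatorname{avg}_\beta\mathbb E_\beta[f_{b,\beta}\psi]+o(1).\tag{4}$$

Call $b$ *bad* if $\|D_sU_\rho F_b\|_2^2>\delta$ for some row $s$, and denote such a row by $s(b)$. For this row, put $\psi=D_sU_{\rho^2}F_b$ and $K_s=D_sU_\tau$. Then $|\psi|\le1$, $\mathbb E[F_b\psi]>\delta$, and
$$\|\psi-K_s\psi\|_2\le\max_d\rho^{2d}(1-\tau^d)\le\delta/4.$$

Let $K_s^\beta$ and $\|\cdot\|_\beta$ be the corresponding operator and $L^2$ norm for the product measure of $\mathbb E_\beta$. This operator is self-adjoint, so
$$\mathbb E_\beta[f_{b,\beta}\psi]\le\|K_s^\beta f_{b,\beta}\|_\beta+\|\psi-K_s^\beta\psi\|_\beta.\tag{5}$$

The square of each norm in (5) is the expectation of a bounded function of three independent inputs. Lemma 2 therefore bounds the average of the last term by $\delta/4+o(1)$.

For the other term, note that the pair $(\beta b,\beta)$ is uniform. Apply Lemma 2 to each fixed function $f_{\beta b}$ and each of the $q$ rows. On average over $(b,\beta)$, this replaces the term by $\|K_{s+a(b,\beta)}f_{\beta b}\|_2$ with error $o(1)$.

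If more than a $\zeta$ fraction of the points are bad, then (4) and (5) give, for large $m$,
$$\operatorname{avg}_{b,\beta}\ \mathbf 1[b\text{ bad}]\,\|K_{s(b)+a(b,\beta)}f_{\beta b}\|_2\ge\zeta\delta/2.\tag{6}$$

Label the points $b$ independently. With probability $1/2$, use $s(b)$, chosen arbitrarily if $b$ is not bad. Otherwise, choose each $s$ with probability at least $(1-\tau)\|K_sf_b\|_2^2$, which is possible by (1). By (6) and Cauchy–Schwarz, the labels of $b$ and $\beta b$ differ by $a(b,\beta)$ with probability at least $(1-\tau)\zeta^2\delta^2/16>\eta$.

Fixing $j$ and all coordinates of $b$ other than $b_j$ leaves a copy of the game. Some copy therefore has value above $\eta$, a contradiction.

A union bound over $v$ and $y$ shows that the second condition fails with probability at most $\varepsilon/4$. This completes the proof of Theorem 2. □

## 4. An Invariance Principle for Large Alphabets

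In this section, fix a module set $V$, a load $T$, and a feasible solution $(\mu_X)$ of the relaxation. For $|X|\le2L$, use $\mu_X$ in Steps 2 and 3 of a test to generate one input for each $v\in X$. A strategy then induces a distribution $p_X$ on $Y^X$.

The distributions $\mu_X$ need not come from one distribution on $\mathcal A_V$. We show that, for low-influence strategies, the distributions $p_X$ nearly do come from one distribution on $Y^V$.

**Theorem 3.** *Fix $(\mu_X)$, $\rho\in(0,1)$, a finite set $Y$, and $\varepsilon>0$. There is a $\delta>0$, independent of $q$ and $\Omega$, with the following property. If $\|D_sU_\rho F_{v,y}\|_2^2\le\delta$ for all $s,v,y$, then some probability distribution on $Y^V$ has its marginal on $X$ within total variation distance $\varepsilon$ of $p_X$ for every $|X|\le2L$.*

We extend the local distributions to a signed measure. We then show that this measure is asymptotically positive on squares of low-influence polynomials. The load bound is what makes this possible, because it limits the number of modules that can share a name.

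### 4.1. A Signed Extension

For $\sigma,\alpha\in\mathcal A_V$, let $m_\sigma(\alpha)$ indicate that $\sigma$ refines $\alpha$. By triangularity, these functions form a basis for the functions on $\mathcal A_V$. Call the modules that meet a nonsingleton block of $\sigma$ its *support*. The $m_\sigma$ with support in $X$ form a basis for the functions of $\alpha|_X$.

Define a signed measure $\tilde\mu$ on $\mathcal A_V$ by its values on this basis. If $\sigma$ has support $X$ with $|X|\le2L$, the value is $\mathbb E_{\mu_X}m_\sigma$. Otherwise it is zero. Then $\tilde\mu$ has total mass one and marginals $\mu_X$.

Giving the blocks independent uniform names turns $\tilde\mu$ into a signed measure $\tilde\nu$ on one row, that is, on $(\Omega^k)^V$. Put $\ell=4T$. Let $\mathcal K$ be the span of the functions of one row that depend on at most $\ell$ modules.

**Lemma 3.** *For every $G\in\mathcal K$, we have $\int G^2\,d\tilde\nu\ge0$.*

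*Proof.* Choose a real orthonormal basis of $L^2(\Omega)$ containing the constant function. Let $\lambda=\{(B_i,\chi_i)\}$ range over families of disjoint nonempty sets of seats, each labeled by a nonconstant basis function. Put
$$c_\lambda(\alpha)=\mathbf 1[\text{all }B_i\text{ are blocks of }\alpha]\ \mathbb E\Big[G\prod_i\chi_i(\text{name of }B_i)\,\Big|\,\alpha\Big].$$
By Parseval's identity, $\mathbb E[G^2\mid\alpha]=\sum_\lambda c_\lambda(\alpha)^2$.

Consider a summand of $G$ that depends on $X$, where $|X|\le\ell$. It contributes to $c_\lambda$ only if every $B_i$ meets $X\times[k]$. There are then at most $k\ell$ sets $B_i$, and the conditional expectation depends only on $\alpha|_X$. Moreover, on $\mathcal A_V$,
$$\mathbf 1[B\text{ is a block}]=\sum_{B'\supseteq B,\ |B'|\le T}(-1)^{|B'\setminus B|}\,\mathbf 1[B'\text{ lies in a block}].$$
Thus $c_\lambda$ is a sum of functions of at most $\ell+k\ell(T-1)\le L$ modules. Condition 2 of the relaxation gives $\int c_\lambda^2\,d\tilde\mu\ge0$. □

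Write $\tilde{\mathbb E}$ for integration against $\tilde\nu^{\otimes q}$. A tensor power of a positive semidefinite form is positive semidefinite, so
$$\tilde{\mathbb E}\,G^2\ge0\qquad\text{for }G\in\mathcal K^{\otimes q}.\tag{7}$$

For a probability measure $\mu$ on $\mathcal A_V$, define $\mathbb E_\mu$ in the same way. Suppose that $G$ is a sum of functions, each depending on at most $d$ rows. Then $\mu\mapsto\mathbb E_\mu G$ is a polynomial of degree at most $d$ on a fixed simplex, and $\tilde{\mathbb E}G$ is its value at $\tilde\mu$. Evaluation at $\tilde\mu$ is a bounded functional on this finite-dimensional space of polynomials. Therefore
$$|\tilde{\mathbb E}G|\le C_d\max_\mu|\mathbb E_\mu G|,\tag{8}$$
with $C_d$ independent of $q$ and $\Omega$.

### 4.2. Polynomial Approximation

The bound on $f^{=d}$ in the next lemma goes back to Bourgain (1980). We give a proof that also yields the approximation we need.

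**Lemma 4.** *Let $2\le p<\infty$, and let $|f|\le1$ on a finite product space. Then $\|f^{=d}\|_p\le C(d,p)$. Also, for $\rho\in(0,1)$ and $\varepsilon>0$, there are real numbers $a_0,\dots,a_J$, depending only on $p,\rho,\varepsilon$, such that*
$$\Big\|U_\rho f-\sum_{d\le J}a_df^{=d}\Big\|_p\le\varepsilon .$$

*Proof.* Fix $\rho<\rho'<1$. For each $x$, the polynomial $z\mapsto U_zf(x)$ has modulus at most one on $[0,1]$. On $|z|\le\rho'$, its modulus is at most
$$B(x)=1+\sum_d(\rho')^d|f^{=d}(x)|,$$
and $\|B\|_2\le1+1/(1-\rho')$.

Apply the two-constants theorem in the disk $|z|<\rho'$ slit along $[0,\rho']$. It gives $|U_zf(x)|\le B(x)^{w(z)}$, where $w$ is the harmonic measure of the circle. Near $[0,\rho]$ we have $w\le2/p$. Hence $\|U_zf\|_p$ is uniformly bounded on a fixed simple contour surrounding $[0,\rho]$.

By Cauchy's formula, integrating $U_zf$ on this contour against $z^{-d-1}$ gives $2\pi i f^{=d}$. This proves the first claim. Integrating against $1/(z-\rho)$ gives $2\pi i\,U_\rho f$. By Runge's theorem, $1/(z-\rho)$ is a uniform limit of Laurent polynomials on the contour. Their nonnegative powers integrate to zero. Taking real parts proves the second claim. □

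### 4.3. Asymptotic Positivity

Consider a sequence of pairs $(q,\Omega)$. Call a sequence of real functions $G$ of one module's input *tame* if

- its degree is bounded,
- each of its $L^p$ norms, $p<\infty$, is bounded, and
- $\max_s\|D_sG\|_2\to0$.

Tame sequences form an algebra. Indeed, interpolation gives $\max_s\|D_sG\|_4\to0$. Thus $GG'-(E_sG)(E_sG')$ tends to zero in $L^2$, uniformly in $s$, and so does $D_s(GG')$.

Let $\mathcal P$ be the algebra of finite sums of products $\prod_{v\in V}G_v(x^v)$ of tame sequences. By Hölder's inequality and (8), $\tilde{\mathbb E}Q$ is bounded for each $Q\in\mathcal P$.

**Lemma 5.** *Every $Q\in\mathcal P$ satisfies $\liminf\tilde{\mathbb E}\,Q^2\ge0$.*

*Proof.* Expand each product in $Q$ as $\sum_{(S_v)}\prod_vG_v^{=S_v}$. In a summand, call a row *crowded* if it belongs to more than $\ell$ of the sets $S_v$. Let $Q'$ retain the summands with no crowded row. Then $Q'\in\mathcal K^{\otimes q}$, so $\tilde{\mathbb E}(Q')^2\ge0$ by (7).

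The $L^2$ norm of $Q$ under $\mathbb E_\mu$ is uniformly bounded. By (8), applied to $Q^2-(Q')^2$, it suffices to prove
$$\max_\mu\mathbb E_\mu(Q-Q')^2\to0.\tag{9}$$

We may treat each product $\prod_vG_v$ separately. The number of crowded rows in a summand is bounded. By inclusion–exclusion, the discarded part is a signed sum of boundedly many expressions
$$\sum_{s_1<\dots<s_j}\ \prod_v\widehat G_v,\qquad \widehat G_v=\Big(\prod_{i:\,v\in X_i}D_{s_i}\prod_{i:\,v\notin X_i}E_{s_i}\Big)G_v .\tag{10}$$
Here $j\ge1$, and $X_1,\dots,X_j\subseteq V$ are fixed sets of size at least $4T+1$.

Put $R_v=\{s_i:v\in X_i\}$ and $I_v=\|D_{R_v}G_v\|_2^2$. All $L^p$ norms of $\widehat G_v$ are bounded, so
$$\mathbb E|\widehat G_v|^{2T}\le\|\widehat G_v\|_2\,\big(\mathbb E|\widehat G_v|^{4T-2}\big)^{1/2}\le C\,I_v^{1/2}.$$
Condition on the assignments drawn in all rows. Each name is then read by at most $T$ modules, and each module's input is uniform. Inequality (2) gives
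$$\Big(\mathbb E_\mu\prod_v\widehat G_v^2\Big)^{1/2}\le\prod_v\|\widehat G_v\|_{2T}\le C\prod_vI_v^{1/(4T)}=o(1)\prod_vI_v^{1/(4T+1)}.$$
The last step holds uniformly. Every $I_v$ is bounded, and $I_v\to0$ whenever $R_v\ne\emptyset$.

Now sum over $s_1,\dots,s_j$. Each index is read by at least $4T+1$ of the functions $I_v$. If $G_v$ has degree $d$, then $\sum_R\|D_RG_v\|_2^2\le2^d\|G_v\|_2^2$. By (3), the sum of the last product is therefore bounded. Thus (10) has $L^2$ norm $o(1)$, which proves (9). □

*Proof of Theorem 3.* Suppose that there is a sequence of counterexamples with $\delta\to0$. Take limits along a fixed nonprincipal ultrafilter, and put $\Lambda(Q)=\lim\tilde{\mathbb E}Q$ for $Q\in\mathcal P$. By Lemma 5, $\Lambda$ satisfies the Cauchy–Schwarz inequality.

Let $p\ge\max\{2,|V|\}$ be a power of two. Padding with constant factors and applying Cauchy–Schwarz repeatedly gives
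$$\Big|\Lambda\Big(\prod_vG_v\Big)\Big|\le\prod_v\Lambda(G_v^p)^{1/p}=\prod_v\lim\|G_v\|_p.\tag{11}$$
Unlike (8), this bound has no constant depending on the degree.

Put $g_{v,y}=U_\rho F_{v,y}$ and fix $\theta\in(0,1)$. Choose a polynomial $u$ with $|u(t)^2-t|\le\theta/2$ on $[0,1]$. Lemma 4 approximates $g_{v,y}$ arbitrarily well, in any fixed $L^{p'}$, by a function $P_{v,y}=\sum_{d\le J}a_dF_{v,y}^{=d}$. This sequence is tame, because
$$\|D_sF_{v,y}^{=d}\|_2\le\rho^{-d}\|D_sg_{v,y}\|_2.$$
With $p'$ large and the approximation close enough, the tame sequence $R_{v,y}=u(P_{v,y})$ satisfies $\|R_{v,y}^2-g_{v,y}\|_p\le\theta$.

For $y\in Y^V$, define
$$\pi(y)=\Lambda\Big(\prod_vR_{v,y_v}^2\Big)\ge0 .$$
Since $\sum_yg_{v,y}=1$, we have $\|\sum_yR_{v,y}^2-1\|_p\le|Y|\theta$. By (11), summing $\pi$ over the coordinates outside $X$ gives $\Lambda(\prod_{v\in X}R_{v,y_v}^2)+O(\theta)$. The implied constant depends only on $|V|$ and $|Y|$.

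For $|X|\le2L$, this expression is a limit of true expectations. By Hölder's inequality, it equals $\lim p_X(y_X)+O(\theta)$. Taking $X=\emptyset$ shows that $\pi$ has mass $1+O(\theta)$.

For small $\theta$, the normalization of $\pi$ therefore satisfies the conclusion of the theorem for some member of the sequence. This is a contradiction. □

### 4.4. Proof of Theorem 1(b)

Choose an instance $I$ and a load $T$ with $\mathrm{SDP}_T(I)\ge c$ and $\mathrm{OPT}_T(I)\le\mathrm{Gap}(c)+\varepsilon/3$. Form the test whose types are the modules of $I$, whose terms are those of $I$, and whose distributions come from an optimal relaxed solution. Its completeness is at least $c$, and no term repeats a type.

Choose $\rho$ with $r(1-\rho)\le\varepsilon/2$, and choose a small $\theta>0$. Take $H$ from Theorem 2 and then $\delta$ from Theorem 3, both with error $\theta$. Given a $(\theta,\delta)$-diffuse strategy, draw teams for all modules of $I$ from the distribution of Theorem 3. Their expected payoff is within $\theta$ of the strategy's value.

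We check the load. Let $g_{v,h}(x)$ be the probability, after the resampling step, that color $h$ is in the team of $v$. Then $0\le g_{v,h}\le1$, $\mathbb Eg_{v,h}\le\theta$, and $\sum_h\mathbb Eg_{v,h}=k$. For a set $X$ of $T+1$ modules, condition on the assignments in all rows and apply (2). Together with Hölder's inequality, this gives
$$\sum_h\mathbb E\prod_{v\in X}g_{v,h}\le\sum_h\prod_{v\in X}(\mathbb Eg_{v,h})^{1/T}\le\theta^{1/T}\sum_h\prod_{v\in X}(\mathbb Eg_{v,h})^{1/(T+1)}\le k\theta^{1/T}.$$
The sampled teams thus violate the load bound with probability at most $|V|^{T+1}(k\theta^{1/T}+\theta)$.

For small $\theta$, every diffuse strategy therefore has value at most $\mathrm{OPT}_T(I)+\varepsilon/3$. Theorem 2 gives the claimed hardness for all sufficiently large loads. □

## 5. Integration Effort on Hypergraphs

We now evaluate a threshold for the set interactions proposed by Dawande et al. (2008). Each hyperedge $e$ contains at most $r$ modules, where $r\ge2$, and has weight $w_e$. Its commonality $C_e$ is the number of developers assigned to all its modules. The *integration effort* is $\sum_ew_e(k-C_e)$. Minimizing it has the same optimal solutions as maximizing commonality.

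### 5.1. An $r$-Approximation Algorithm

The algorithm is a deterministic form of the rounding of Kleinberg and Tardos (2002). Gupta et al. (2019) use that rounding for $r=2$ and $k=1$.

**Algorithm Round**

*Step 1.* Introduce $y_S\ge0$ for each set $S$ of at most $T$ modules, and put $z_e=\sum_{S\supseteq e}y_S$. Minimize $\sum_ew_e(1-z_e)$ subject to $\sum_{S\ni v}y_S=1$ for all $v$.

*Step 2.* Call a hyperedge *live* if none of its modules is staffed. Find a set $S$ of at most $T$ modules, containing an unstaffed module, such that
$$\sum_{e\text{ live},\ e\cap S\ne\emptyset,\ e\not\subseteq S}w_e\ \le\ r\sum_{e\text{ live},\ e\cap S\ne\emptyset}w_e(1-z_e).$$

*Step 3.* Give one new team to all unstaffed modules of $S$. If unstaffed modules remain, return to Step 2.

To see that $S$ exists, sum the two sides with weights $y_S$. The sets that meet $e$ without containing it have total weight at most $r(1-z_e)$. The sets that meet $e$ have total weight at least one. Sets with no unstaffed module contribute to neither side.

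Each hyperedge appears on the right at most once during the algorithm. Any feasible assignment gives a solution in Step 1 with $z_e=C_e/k$, by placing weight $1/k$ on each developer's set of modules. We have proved the following result.

**Theorem 4.** *For every fixed $T$, Algorithm Round runs in polynomial time and never splits a team. Its effort is at most $r$ times the optimum with splitting allowed.*

### 5.2. A Matching Lower Bound

**Theorem 5.** *Fix $r\ge2$, $k\ge1$, and $\varepsilon>0$. Under the UGC, for all sufficiently large fixed $T$, it is NP-hard to approximate the minimum weighted integration effort within $r-\varepsilon$.*

We need three lemmas about finite product spaces. The first is a form of the global hypercontractive inequality of Keevash et al. (2024). We include a short proof.

**Lemma 6.** *Let $g$ be $\{0,1\}$-valued, with $\mathbb E[g\mid x_S]\le c$ everywhere for all $|S|\le J$. Then $\|g^{\le J}\|_2^2\le(128^Jc)^{1/4}\,\mathbb Eg$.*

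*Proof.* For functions with values in a real Hilbert space,
$$\mathbb E|U_{1/2}f|^4\le\sum_S\mathbb E\big(\mathbb E[\,|D_Sf|^2\mid x_S]\big)^2.\tag{12}$$
With one coordinate, write $f=a+b$ with $a$ constant and $\mathbb Eb=0$. Expanding gives $\mathbb E|a+b/2|^4\le|a|^4+2|a|^2\mathbb E|b|^2+\mathbb E|b|^4$, which implies (12). In general, apply the one-coordinate case to the last coordinate and use induction on the two resulting terms. In one term, absorb the last coordinate into the Hilbert space. In the other, fix it.

Put $P=g^{\le J}$ and apply (12) to $f=U_2P$. For $|S|\le J$, the function $D_Sg$ is a signed sum of at most $2^J$ averages of $g$. Each has conditional second moment at most $c$ given $x_S$. By orthogonality in the remaining coordinates,
$$\mathbb E[(D_Sf)^2\mid x_S]\le4^J\,\mathbb E[(D_Sg)^2\mid x_S]\le16^Jc.$$
Also $\sum_S\|D_Sf\|_2^2\le8^J\mathbb Eg$. Hence $\|P\|_4^4\le128^Jc\,\mathbb Eg$. Finally, $\|P\|_2^2=\langle P,g\rangle\le\|P\|_4(\mathbb Eg)^{3/4}$. □

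**Lemma 7.** *For every integer $J\ge0$ and all $K,K',\theta>0$, there is a $\delta>0$ with the following property. Suppose that*

- *each event $B_s$ does not depend on $x_s$, with $\Pr(B_s)\le\delta$ and $\sum_s\Pr(B_s)\le K$; and*
- *each event $G_S$, for $1\le|S|\le J$, depends only on $x_S$, with $\sum_S\Pr(G_S)\le K'$.*

*Then $\Pr\big(\bigcup_S(G_S\cap\bigcap_{s\in S}B_s)\big)\le\theta$.*

*Proof.* We use induction on $J$. The case $J=0$ is empty. Put $\gamma=\theta/(2K')$ and choose one $s\in S$ for each $S$. The outcomes with $\Pr(B_s\mid x_S)\le\gamma$ contribute at most $\gamma K'=\theta/2$.

Otherwise, $\sum_{S'\subseteq S\setminus\{s\}}\mathbf 1_{B_s}^{=S'}(x)>\gamma$. If $\delta\le\gamma2^{-J}$, then some nonempty $S'\subseteq S\setminus\{s\}$ has $|\mathbf 1_{B_s}^{=S'}(x)|>\gamma2^{-J}$. Let $G'_{S'}$ be the event that this inequality holds for some $s$. By Parseval's identity, $\sum_{S'}\Pr(G'_{S'})\le4^JK/\gamma^2$. Apply the induction hypothesis to these events, with $J-1$ and $\theta/2$. □

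The next lemma uses small sets of coordinates that predict an outcome, as in Bourgain's appendix to Friedgut (1999). For a coordinate $s$, let $x^1,\dots,x^r$ be random points that agree outside $s$ and are independent at $s$.

**Lemma 8.** *For all $r\ge2$, $k$, and $\varepsilon>0$, there is a $\delta>0$ with the following property. Attach to each point $x$ a distribution on a finite set of teams, and let $A(x)$ denote a fresh draw from it. Suppose that each developer is in $A(x)$ with probability at most $\delta$, and that $\Pr(A(x^1)\ne A(x^2))\le\delta$ for every $s$. Then*
$$\sum_s\mathbb E\big[k-|A(x^1)\cap\dots\cap A(x^r)|\big]\ge(r-\varepsilon)k.\tag{13}$$

*Proof.* Append to each coordinate a uniform tag from a large set, and draw the team once, independently at each point. As the tag set grows, all quantities in the statement converge in probability to their original values. After doubling $\delta$, we may therefore assume that $A$ is deterministic.

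We may also assume that the left side of (13) is at most $rk$. Put $f_h=\mathbf 1[h\in A(x)]$. Then
$$\sum_h\|f_h\|_2^2=k,\qquad \sum_s\Pr(A(x^1)\ne A(x^2))\le\sum_{h,s}\|D_sf_h\|_2^2\le rk.\tag{14}$$
Fix a small $\theta<1/2$.

*Step A (Most team members are predictable).* Let $g_h$ indicate that $f_h=1$ and that $\mathbb E[f_h\mid x_S]<c$ for all $|S|\le J$. This function satisfies the hypothesis of Lemma 6. Splitting at degree $J$ and using (14) gives
$$\sum_h\mathbb Eg_h=\sum_h\langle g_h,f_h\rangle\le k(128^Jc)^{1/8}+k\sqrt{r/J}.$$
Choose $J$, and then $c$, to make this at most $\theta$.

*Step B (Minimal predictions).* Choose $c=c_J>\dots>c_0>0$ with $c_{j-1}\le2^{-j-1}c_j$ and $\sum_j8jk\,c_{j-1}/c_j^2\le\theta$. Call $S$ a *certificate* for $h$ at $x$ if $|S|\le J$ and $S$ is inclusion-minimal with $\mathbb E[f_h\mid x_S]\ge c_{|S|}$.

This property depends only on $x_S$. Every $h\in A(x)$ with $g_h(x)=0$ has a certificate. Certificates are nonempty if $\delta<c_0$.

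A certificate of size $j$ has $f_h^{=S}(x)\ge c_j-2^jc_{j-1}\ge c_j/2$. The expected number of such pairs $(h,S)$ is therefore at most $4k/c_j^2$. For $s\in S$, Markov's inequality gives
$$\Pr(E_sf_h>1/2\mid x_S)\le2c_{j-1}.$$
Hence, in expectation, at most $\theta$ certificates contain a coordinate with $E_sf_h>1/2$.

*Step C (Certificates contain stable coordinates).* Call $s$ *stable* at $x$ if, when $x_s$ is resampled, one team $A^*$ has probability at least $1-\theta$. Let $B_s$ be the event that $s$ is not stable. It does not depend on $x_s$, and
$$\theta\Pr(B_s)\le\Pr(A(x^1)\ne A(x^2)).$$
Let $G_S$ be the event that $S$ is a certificate for some developer. By (14) and Step B, Lemma 7 applies. For small $\delta$, every certificate contains a stable coordinate, except with probability $\theta/k$.

By the three steps, an expected number of at least $k-3\theta$ members $h\in A(x)$ have a stable coordinate $s$ with $E_sf_h\le1/2$. For that coordinate, $h\notin A^*$.

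Fix the other coordinates at a point where $s$ is stable. If exactly one of the $r$ teams, say $A$, differs from $A^*$, the effort is $|A\setminus A^*|$. The conditional expected effort is thus at least $r(1-\theta)^{r-1}E_s|A\setminus A^*|$. Summing over $s$ bounds the left side of (13) below by $r(1-\theta)^{r-1}(k-3\theta)$. A small $\theta$ gives the lemma. □

*Proof of Theorem 5.* Use the payoff $C_e/k$, and call one minus the payoff the *cost*. Fix a small $\theta>0$. Let $\delta_0$ come from Lemma 8 with error $\theta$, and take an integer $n\ge2rk/\delta_0$.

Consider the test with one type and $r$ queries. With probability $1-1/n$, the queries have the same developer in each seat. Otherwise, their teams are disjoint. The completeness is $1-1/n$. Choose $\rho$ with $r(1-\rho)\le\theta/n$. Take $H$ from Theorem 2 with error $\varepsilon_0=\min\{\delta_0,\theta/n\}$.

We claim that, for small $\delta$, every $(\varepsilon_0,\delta)$-diffuse strategy $F$ has cost at least $(1-\theta)(r-\theta)/n$. We may assume that its cost is at most $r/n$. Put $g=U_\rho F$, viewed as a vector-valued function.

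Place each row independently into one of $n$ groups $G_1,\dots,G_n$. Running the test is equivalent to choosing this grouping, resampling one group independently for each query, and drawing the teams from $g$. Given the grouping, the probability that the first two teams differ when $G_i$ is resampled is
$$\iota_i=1-\sum_{S\cap G_i=\emptyset}\|g^{=S}\|_2^2.$$
Its mean is at most $rk/n$. Changing whether row $s$ is in $G_i$ changes $\iota_i$ by at most $\|D_sg\|_2^2$. By the Efron–Stein variance inequality and (1), $\operatorname{Var}(\iota_i)\le|Y|\delta/(1-\rho)$.

For small $\delta$, all the $\iota_i$ are therefore at most $\delta_0$ with probability at least $1-\theta$. Lemma 8, with the groups as coordinates, proves the claim.

Theorem 2 now separates cost at most $(1+2\theta)/n$ from cost at least $((1-\theta)(r-\theta)-\theta)/n$. A repeated module only makes a hyperedge smaller. The ratio tends to $r$ as $\theta\to0$. □

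## 6. Conclusions and Future Research Directions

Under the UGC, the approximability of the optimal value of every local staffing objective, for large fixed loads, equals the integrality gap of one semidefinite relaxation. This covers weighted commonality with and without pair splitting, its extension to bounded sets of modules, and objectives that penalize overlap. For integration effort, the threshold is the largest number of modules in an interaction. Splitting teams can reduce effort on a given project, but it does not improve this worst-case guarantee.

Several questions remain open.

- Theorem 1 estimates the optimal value, and the proof of Theorem 3 uses compactness. Is there an efficient rounding procedure that attains $\mathrm{Gap}(c)$ for every objective?
- Our reduction increases the load. It does not determine the threshold for a particular small value such as $T=3$.
- A bound on the number of developers, or a requirement that teams fit into a common timetable, is not a local objective. It would be useful to know whether one relaxation remains optimal under such constraints.
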